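# Exact Value Alignment Verification with a State-Independent Number of Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Before relying on an autonomous agent, a human would like a short test that no misaligned agent can pass. Brown, Schneider, Dragan and Niekum (2021) study such tests for rational agents whose rewards are linear in $k$ known features. When the agent reports its optimal values, their main theorem uses $k(d_{\max}+1)$ queries, where the branching factor $d_{\max}$ can be as large as the state space. We remove this dependence. With $H=1/(1-\gamma)$, we show that $O(k^{3/2}H)$ value queries in expectation recover the agent's reward exactly, and so decide alignment without error, in every finite MDP. We also give non-adaptive and deterministic tests. We then prove that $k^{3/2}H$ is optimal up to a factor $O(\sqrt{\log(kH)})$ once $k$ exceeds a constant multiple of $\log H$. Finally, we show that recovery is stable under inexact answers, and that ruling out false positives costs a factor of $\sqrt k$, up to logarithms.

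## 1 Introduction

If a robot is to be trusted with a risky task, its user needs evidence that it will act as the user wishes, and gathering that evidence should be much cheaper than inspecting every situation the robot could meet. Brown et al. (2021) formalized this as *value alignment verification*. We study the **query complexity of exact verification**: *how many of a robot's values must a human see in order to be certain that the robot is aligned?*

Theorem 1 of Brown et al. considers a rational robot that shares $k$ linear reward features with the human. It uses one query if the robot reveals its reward weights, and $k$ queries if the robot reveals individual rewards. If the robot reveals only its optimal values $V^*$ and $Q^*$, the test computes $k$ rewards from the Bellman equation by visiting every successor of $k$ state-action pairs. This takes up to $k(d_{\max}+1)$ queries. When transitions have full support, it reads the whole value function.

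One could instead estimate the Bellman expectations from sampled successors, but an estimate cannot rule out a false positive. We show that sampled successors contain much more information than their average. The function $V^*$ is nonlinear in the reward weights, yet with high probability *only one* weight vector agrees with a small sample of its entries. The tester can check this uniqueness, so it never has to trust the sample.

The table lists the resulting bounds. None of these tests has false positives, and Theorem 1 states which aligned robots each one passes.

| Test | Value queries |
|---|---|
| Brown et al. (2021) | $k(d_{\max}+1)$ |
| One random round, false negative rate $\delta$ | $O(k^{3/2}H+kH\log(1/\delta))$ |
| Sequential, no errors | $O(k^{3/2}H)$ in expectation |
| Two deterministic rounds | $O(k^{3/2}H)$ |
| One deterministic round | $O(k^2H\log(2\lvert\mathcal S\rvert\lvert\mathcal A\rvert H))$ |
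| Worst-case lower bound, for $k\gtrsim\log H$ | $\Omega(k^{3/2}H/\sqrt{\log(kH)})$ |

Section 4 gives the tests and Section 5 the lower bound. Section 6 relaxes the requirements of exact answers and no false positives. The remaining proofs are in Appendix A.

## 2 Related work

**Value Alignment:** The closest work is Brown et al. (2021), from which we take the model, the query types and the definition of alignment. Panigrahi and Patnaik (2022) reproduce and extend its experiments. We know of no earlier improvement to its bound for value queries and no earlier lower bound for that setting.

**Reward Learning:** Ng and Russell (2000) describe the rewards under which a given policy is optimal. Skalse et al. (2023) determine how much of a reward can be identified from objects such as the entire $Q$-function. Knox et al. (2022) show that noiseless comparisons of trajectory returns need not identify the optimal policy. We ask how many individual values are needed for identification.

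**Machine Teaching:** Brown and Niekum (2019) and Bharti et al. (2023) select demonstrations that cover the non-redundant linear constraints defining a target policy. Our constraints are nonlinear, because the policy that produces the robot's values is unknown.

**Planning from Samples:** Kearns et al. (2002) and Weisz et al. (2021) sample successors to plan at a cost independent of the number of states. Their guarantees are approximate, and the latter work assumes that $V^*$ is linear in known features. We assume linearity only of the reward.

**Spanners and Covering Numbers:** We use the volumetric spanners of Hazan and Karnin (2016), in the maximum-volume form of Mikhalev and Oseledets (2018) and Bhaskara et al. (2023). The last paper also uses nearly orthogonal random vectors to obtain a $\sqrt k$ loss for $\ell_1$ spanners, and such vectors are one ingredient of our lower bound. Our covering estimates follow Schütt (1984) and the two-step covering method of Bourgain et al. (1989). Hitting all heavy sets with a random sample goes back to Haussler and Welzl (1987), and summing entropy over scales to Dudley (1967).

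## 3 Notation

The environment is known to the tester. It has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s,a,s')$, and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$, and let $d_{\max}$ be the largest support size of any $P(s,a,\cdot)$.

Rewards have the form $\mathbf w^T\phi(s)$ with known features $\phi(s)\in\mathbb R^k$, which are the rows of a matrix $\Phi$. For upper bounds we restrict to the span of the features, so that $\operatorname{rank}\Phi=k$ and $1\le k\le|\mathcal S|$. The human has weights $\mathbf w^h$ and the robot has unknown weights $\mathbf w'$.

The optimal values for $\mathbf w$ are the unique solution of

$$Q_{\mathbf w}(s,a)=\mathbf w^T\phi(s)+\gamma\sum_{s'}P(s,a,s')V_{\mathbf w}(s'),\qquad V_{\mathbf w}(s)=\max_aQ_{\mathbf w}(s,a).\tag{1}$$

Let $OPT(\mathbf w)$ be the set of policies that use only maximizing actions at every state. Let $\psi_\pi(s)$ and $\psi_\pi(s,a)$ be the expected discounted feature sums of a policy $\pi$ started at $s$ and at $(s,a)$.

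We use two standard facts. First, $V_{\mathbf w}(s)=\max_\pi\mathbf w^T\psi_\pi(s)$ is convex and positively homogeneous in $\mathbf w$. Second, optimal values are $H$-Lipschitz in the reward in the supremum norm, even when rewards depend on actions. In particular,

$$\|V_{\mathbf w}-V_{\tilde{\mathbf w}}\|_\infty\le H\|\Phi(\mathbf w-\tilde{\mathbf w})\|_\infty,\tag{2}$$

and the same holds for $Q$.

Logarithms are natural, $[m]=\{1,\dots,m\}$, and all implicit constants are absolute.

## 4 Value Alignment Verification with Value Queries

### 4.1 Query Types and Exact Tests

**Definition 1** (following Brown et al., 2021). A rational robot with weights $\mathbf w'$ is **aligned** if $OPT(\mathbf w')\subseteq OPT(\mathbf w^h)$. A **value query** asks for one number $V_{\mathbf w'}(s)$ or $Q_{\mathbf w'}(s,a)$. A test is **exact** if it passes every misaligned robot with probability zero.

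Once $\mathbf w'$ is known, alignment can be decided by solving (1), with no further queries.

Of the four query types in the theorem of Brown et al., value queries are the one with room for a better general bound. Weight queries already cost one. The bound of $k$ reward queries is optimal, as shown by $k$ disconnected decisions, each governed by the sign of its own weight.

Preferences over trajectories do not support a useful exact test in every MDP, by the following variant of an example of Knox et al. (2022). Take $\gamma=1/10$ and three absorbing states with rewards $0,x,1$. A start state with reward zero offers either the middle state or a fair gamble between the other two. A human with $x=0.6$ and a robot with $x=0.4$ choose differently. However, $0.4>\gamma/(1-\gamma)$, so both rank trajectories lexicographically by their rewards and answer every comparison identically. An exact test must therefore fail even a copy of the human.

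### 4.2 Sufficient Numbers of Queries for Exact Verification

Define

$$\Lambda=\min\Big\{\sqrt k,\ \sqrt{\log(2|\mathcal S|)}\,\log^{3/2}(2k)\Big\}.$$

**Theorem 1.** *For every environment, every human reward, every $\pi\in OPT(\mathbf w^h)$ and every $\delta\in(0,1)$, there are exact tests of the following kinds.*

1. *A random non-adaptive test with $O(kH(\Lambda+\log(1/\delta)))$ value queries that passes each aligned robot with probability at least $1-\delta$.*
2. *A sequential test with $O(kH\Lambda)$ value queries in expectation that recovers $\mathbf w'$ and passes every aligned robot.*
3. *A deterministic two-round test with $O(kH\Lambda)$ value queries that passes every aligned robot for which $\pi$ is optimal.*
4. *A deterministic non-adaptive test with $O(k^2H\log(2|\mathcal S||\mathcal A|H))$ value queries that passes the same robots as in 3.*

Since $\Lambda\le\sqrt k$, the first three tests have size bounded independently of $|\mathcal S|$, $|\mathcal A|$ and $d_{\max}$. No action gap or bound on the weights is assumed. Tests 3 and 4 always pass $\mathbf w'=\mathbf w^h$, and they pass every aligned robot when the human's optimal policy is unique.

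All four tests start from a few states whose rewards control all other rewards.

**Lemma 1** (Mikhalev and Oseledets, 2018; Bhaskara et al., 2023). *Let $M=2k-1$. There are states $s_1,\dots,s_M$, possibly repeated, such that the matrix $X$ with rows $\phi(s_j)^T$ satisfies $\|\Phi u\|_\infty\le\|Xu\|_2$ for all $u\in\mathbb R^k$.*

Fix these states and any action $a_0$. For each $j$, draw $L$ successors from $P(s_j,a_0,\cdot)$, with all draws independent. The query set $T_L$ asks for $Q(s_j,a_0)$ for each $j$, and for $V$ at each sampled successor. It has at most $M(L+1)$ queries.

Let $\operatorname{dist}_L(\mathbf w,\mathbf w')$ be the largest absolute difference between the answers of $\mathbf w$ and $\mathbf w'$ to a query in $T_L$. The next lemma is the main step.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Fix $\mathbf w'$ and $\delta\in(0,1)$, and let $L\ge C_0H(\Lambda+\log(1/\delta))$. With probability at least $1-\delta$,*

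$$\|\Phi(\mathbf w-\mathbf w')\|_\infty\le 28k\,\operatorname{dist}_L(\mathbf w,\mathbf w')\qquad\text{for all }\mathbf w\in\mathbb R^k.$$

*On this event, no other weight vector answers $T_L$ as $\mathbf w'$ does.*

*Proof sketch.* If $\mathbf w\ne\mathbf w'$ gives the same $Q$ answers, then (1) and (2) force the two value functions to differ on a set of successors with substantial probability. The sample must hit all such sets at once, including those arising from weights arbitrarily close to $\mathbf w'$. Convexity makes this possible. Along a ray from $\mathbf w'$, the level sets of the difference quotient of $V$ are nested, so a whole ray costs only two events per level in a union bound. We cover the directions separately for each level and sum over levels. Appendix A.3 gives the full proof.

We now prove Theorem 1.

#### 4.2.1 Case 1: One Random Round

Ask $T_L$ with $L=\lceil C_0H(\Lambda+\log(1/\delta))\rceil$. Pass the robot if exactly one weight vector agrees with its answers and that vector is aligned. The true weights always agree with the answers, so the test is exact for every outcome of the sampling. By Lemma 2, each aligned robot passes with probability at least $1-\delta$.

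The rule is computable, because the consistent weights form a finite union of polyhedra, one for each deterministic policy.

#### 4.2.2 Case 2: Sequential Queries

Increase $L$ one step at a time, keeping earlier samples, until only one weight vector is consistent. That vector is $\mathbf w'$, and we pass the robot if it is aligned. By Lemma 2, the final $L$ exceeds $\lceil C_0H(\Lambda+t)\rceil$ with probability at most $e^{-t}$ for every $t>0$. Its expectation is therefore at most $C_0H(\Lambda+1)+1=O(H\Lambda)$.

#### 4.2.3 Case 3: Two Deterministic Rounds

The matrix with rows $\psi_\pi(s)^T$ is $(I-\gamma P_\pi)^{-1}\Phi$, where $P_\pi$ is the transition matrix of $\pi$. It has rank $k$. Query $V$ at $k$ states with independent rows, and solve

$$\hat{\mathbf w}^T\psi_\pi(s)=V_{\mathbf w'}(s)\quad\text{at these $k$ states.}\tag{3}$$

If $\pi\in OPT(\mathbf w')$, then $\hat{\mathbf w}=\mathbf w'$.

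Lemma 2, applied at $\hat{\mathbf w}$ with $\delta=1/2$, shows that some realization of $T_L$ with $L=O(H\Lambda)$ separates $\hat{\mathbf w}$ from every other weight vector. Ask the first such realization in a fixed ordering. Pass the robot if $\hat{\mathbf w}$ is aligned and all answers agree with $\hat{\mathbf w}$. Agreement implies $\mathbf w'=\hat{\mathbf w}$, so the test is exact and passes the stated robots.

#### 4.2.4 Case 4: One Deterministic Round

For a fixed test, one sample must work for all candidates $\hat{\mathbf w}$. Appendix A.4 proves the following.

**Lemma 3.** *For each policy $\pi$, some realization of $T_L$ with $L=O(kH\log(2|\mathcal S||\mathcal A|H))$ separates every $\mathbf w$ with $\pi\in OPT(\mathbf w)$ from every other vector in $\mathbb R^k$.*

Ask this set together with the $k$ queries in (3). Pass the robot if $\hat{\mathbf w}$ is aligned, $\pi\in OPT(\hat{\mathbf w})$, and all answers agree with $\hat{\mathbf w}$. Correctness follows as in Case 3. This completes the proof of Theorem 1. ∎

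## 5 Necessary Numbers of Queries for Exact Verification

There are only $k$ unknowns, so one might expect a test of size linear in $k$. This is impossible, even if the only robot that must pass is a copy of the human.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\in[1/2,1)$, and let $d\ge4$, $b$ and $k$ be integers with $C\log H\le b\le k-2$. There is an MDP with $k$ features, at most $ke^b$ states and $d_{\max}\le d$, in which no exact test has positive probability of passing the robot $\mathbf w'=\mathbf w^h$ after fewer than*

$$c\,\frac kb\,\min\Big\{d,\ \frac{Hb^{3/2}}{\sqrt{\log(bH)}}\Big\}$$

*value queries. The test may be adaptive and randomized.*

*Proof sketch.* We build exponentially many misaligned robots from nearly orthogonal vectors in $\mathbb R^b$. Each robot has a hub state at which it earns value of order $H$. At most other hubs it has a small negative reward, of order $b^{-1/2}$ up to a logarithm. We cancel that reward exactly by giving a fraction of about $1/(H\sqrt b)$ of the hub's successors a route to the robot's own hub. Thus each query exposes very few robots, while an exact test must expose them all. Appendices A.5 and A.6 give the full proof.

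Three choices of $b$ are of interest. In the first two, take $d\ge k^{3/2}H$.

- With $b=k-2$, the bound is $\Omega(k^{3/2}H/\sqrt{\log(kH)})$. Both exponents in the upper bound $O(k^{3/2}H)$ are therefore optimal.
- Let $n\ge k^2$, and suppose $b=\lfloor\log(n/k)\rfloor$ is in the allowed range. With at most $n$ states, the bound is $\Omega(kH\sqrt{\log n/\log(kH)})$. This matches the second term of $\Lambda$ up to logarithms of $k$ and $H$.
- With $b=\lceil C\log H\rceil$ and $4\le d\le H$, the bound is $\Omega(kd/\log H)$. The enumeration of Brown et al. is thus nearly optimal when the branching factor is below the horizon.

## 6 Generalization to Inexact Answers and Tests

Our recovery guarantee does not depend on infinite precision. Suppose each answer has error at most $\eta$. Use the queries of Case 1, and pass the robot if every weight vector that fits the answers to within $\eta$ is aligned. The true weights fit, so there are still no false positives.

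On the event of Lemma 2, every fitting reward is within $56k\eta$ of the robot's reward. By (2), the robot then passes provided that $V_{\mathbf w'}(s)-Q_{\mathbf w'}(s,a)>112kH\eta$ for every action $a$ that is suboptimal for the human at $s$.

We can also permit a small false positive rate.

**Theorem 3.** *Let $\pi\in OPT(\mathbf w^h)$ and $\delta\in(0,1)$. There is a non-adaptive test with $O(kH\log(2/\delta))$ value queries that passes every aligned robot for which $\pi$ is optimal, and passes each misaligned robot with probability at most $\delta$.*

*Conversely, there is an absolute constant $C'$ such that the following holds for $\gamma\ge1/2$ and $k\ge C'\log H$. In some MDP with $k$ features, any test that passes $\mathbf w^h$ with probability at least $2/3$, and each misaligned robot with probability at most $1/3$, needs $\Omega(kH/\log H)$ queries in the worst case.*

The proof is in Appendix A.7. Together with Theorems 1 and 2, this shows that excluding false positives multiplies the worst-case cost by $\sqrt k$, up to logarithms.

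## 7 Discussion

Exact verification from value queries does not require enumerating successors. When the branching factor is unrestricted and $k\gtrsim\log H$, its worst-case cost is $k^{3/2}H$ up to the square root of a logarithm.

These results have three limitations. First, they count queries, and we do not give polynomial-time implementations of the exact tests. Once its queries are chosen, the test of Theorem 3 needs only one linear solve and one MDP solve per robot. Second, our bounds do not match when $k\ll\log H$, when $H\ll d_{\max}\ll k^{3/2}H$, or for deterministic non-adaptive tests. Third, like Brown et al., we assume a rational robot that shares the human's features and answers truthfully.

## References

- S. K. Bharti, S. Wright, A. Singla, X. Zhu. Optimally teaching a linear behavior cloning agent. arXiv:2311.15399, 2023.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.
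- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica* 162, 1989.
- D. S. Brown, S. Niekum. Machine teaching for inverse reinforcement learning: Algorithms and applications. *AAAI*, 2019.
- D. S. Brown, J. Schneider, A. Dragan, S. Niekum. Value alignment verification. *ICML*, 2021. arXiv:2012.01557.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 1967.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.
- E. Hazan, Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR* 17, 2016.
- M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.
- W. B. Knox, S. Hatgis-Kessell, S. Booth, S. Niekum, P. Stone, A. Allievi. Models of human preference for learning reward functions. arXiv:2206.02231, 2022.
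- A. Mikhalev, I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra and its Applications* 538, 2018.
- A. Y. Ng, S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS* 97, 1986.
- S. S. Panigrahi, S. Patnaik. [Re] Value alignment verification. *ReScience C*, 2022.
- C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory* 40, 1984.
- J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*, 2023.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

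## Appendix A: Theory and Proofs

### A.1 Proof of Lemma 1

We include this known argument for completeness. Choose $s_1,\dots,s_M$ to maximize $\det G$, where $G=\sum_j\phi(s_j)\phi(s_j)^T=X^TX$. The maximum is positive because $\Phi$ has rank $k$.

For any state $s_0$, put $G_+=G+\phi(s_0)\phi(s_0)^T$ and $\ell_j=\phi(s_j)^TG_+^{-1}\phi(s_j)$ for $0\le j\le M$. These $2k$ numbers sum to $k$. Removing the $j$th term from $G_+$ leaves determinant $(1-\ell_j)\det G_+$. By maximality, $\ell_0$ is the smallest of them, so $\ell_0\le1/2$.

Let $p=\phi(s_0)^TG^{-1}\phi(s_0)$. The Sherman–Morrison formula gives $\ell_0=p/(1+p)$, so $p\le1$. By Cauchy–Schwarz, $|\phi(s_0)^Tu|\le\sqrt p\,\|Xu\|_2\le\|Xu\|_2$. ∎

### A.2 Covering the Reward Directions

Let $U=\{u:\|Xu\|_1\le1\}$. Let $N(\epsilon)$ be the smallest size of a set $Y\subset\mathbb R^k$ such that each $u\in U$ has some $y\in Y$ with $\|\Phi(u-y)\|_\infty\le\epsilon$.

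**Lemma 4.** $J:=\sum_{i\ge1}2^{-i}\log N(2^{-i})=O(\Lambda)$.

*Proof.* Fix an integer $p\ge1$. For $u\in U$, round each coordinate of $Xu$ toward zero to a multiple of $1/p$. The error has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/p$. Its Euclidean norm is therefore at most

$$r_p=\min\{p^{-1/2},\sqrt M/p\}.$$

Splitting into positive and negative parts shows that there are at most $n_p=\binom{2M+p}{p}$ rounded vectors. Projecting them orthogonally onto the range of $X$ does not increase their distances to points of $XU$. So $XU$ is covered by $n_p$ Euclidean balls of radius $r_p$ centered in that range. Lemma 1 gives $N(\epsilon)\le n_p$ whenever $r_p\le\epsilon$. We also have

$$\log n_p\le\min\Big\{p\log\big(e(1+2M/p)\big),\ 2M\log\big(e(1+p/(2M))\big)\Big\}.$$

Write $t=2^i/\sqrt M$. Take $p=4^i$ if $t\le1$, and $p=\lceil tM\rceil\le2tM$ if $t>1$. In both cases $r_p\le2^{-i}$, and

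$$2^{-i}\log N(2^{-i})\le\begin{cases}\sqrt M\;t\log\big(e(1+2/t^2)\big),&t\le1,\\[2pt]2\sqrt M\;t^{-1}\log\big(e(1+t)\big),&t>1.\end{cases}\tag{4}$$

The values of $t$ form a geometric progression with ratio $2$, so summing gives $J=O(\sqrt k)$.

For the other bound we use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). Let $\|\cdot\|$ be any norm on a finite-dimensional Euclidean space, and let $\xi$ be a standard Gaussian vector in that space. The inequality states that a Euclidean ball of radius $r$ can be covered by $\exp(O((r\,\mathbb E\|\xi\|/\epsilon)^2))$ balls of $\|\cdot\|$-radius $\epsilon$.

Apply it on the range of $X$, with the norm $Xu\mapsto\|\Phi u\|_\infty$. By Lemma 1, this norm is a maximum of $2|\mathcal S|$ linear functionals of Euclidean norm at most $1$. Hence $\mathbb E\|\xi\|\le\sqrt{2\log(2|\mathcal S|)}$. Covering each of the $n_p$ balls in this way gives

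$$\log N(\epsilon)=O\Big(p\log(2k)+\frac{\log(2|\mathcal S|)}{p\epsilon^2}\Big).$$

For $\epsilon\le1$, take $p=\big\lceil\epsilon^{-1}\sqrt{\log(2|\mathcal S|)/\log(2k)}\big\rceil$. The quantity being rounded is at least $1$, so

$$\epsilon\log N(\epsilon)=O\big(\sqrt{\log(2|\mathcal S|)\log(2k)}\big).$$

Use this for the $O(\log(2k))$ indices with $2^i\le M$. By (4), the remaining indices contribute at most $\sum_{2^i>M}2M2^{-i}\log(e(1+2^i))=O(\log(2k))$. Thus $J=O(\sqrt{\log(2|\mathcal S|)}\log^{3/2}(2k))$. ∎

### A.3 Proof of Lemma 2: Recovery from Sampled Successors

Let $\nu=\sum_{j=1}^MP(s_j,a_0,\cdot)$, a measure of total mass $M$. For every fixed $B\subseteq\mathcal S$,

$$\Pr[\text{no sampled successor lies in }B]=\prod_j\big(1-P(s_j,a_0,B)\big)^L\le e^{-L\nu(B)}.\tag{5}$$

Subtracting two instances of (1) at each $(s_j,a_0)$ and summing absolute values gives, for any two weight vectors,

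$$\|X(\mathbf w-\mathbf w')\|_1\le\sum_j|Q_{\mathbf w}(s_j,a_0)-Q_{\mathbf w'}(s_j,a_0)|+\int|V_{\mathbf w}-V_{\mathbf w'}|\,d\nu.\tag{6}$$

Since $\Lambda$ is bounded below by a positive constant, Lemma 4 lets us choose $C_0$ so that

$$L\ge12H\big(J+3+\log(1/\delta)\big).\tag{7}$$

**Difference quotients.** For $u\in\mathbb R^k$ and $\lambda>0$, define

$$f_{u,\lambda}=\frac{V_{\mathbf w'+\lambda u}-V_{\mathbf w'}}{H\lambda}.$$

By (2), $\|f_{u,\lambda}-f_{y,\lambda}\|_\infty\le\|\Phi(u-y)\|_\infty$. Taking $y=0$ and using Lemma 1 shows that $\|f_{u,\lambda}\|_\infty\le1$ for $u\in U$. By convexity of $V_{\mathbf w}(s)$ in $\mathbf w$, the function $\lambda\mapsto f_{u,\lambda}(s)$ is nondecreasing for each $u$ and $s$.

**The good event.** For $i\ge1$, put $\epsilon_i=2^{-i}$, take a cover $Y_i$ attaining $N(\epsilon_i)$, and set

$$\mu_i=\frac{\log|Y_i|+(i+1)\log2+\log(1/\delta)}L.$$

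For each $y\in Y_i$, consider the two families of sets

$$\{s:f_{y,\lambda}(s)>2\epsilon_i\}\quad(\lambda>0),\qquad\qquad\{s:f_{y,\lambda}(s)<-2\epsilon_i\}\quad(\lambda>0).$$

Each family is totally ordered by inclusion, and it is finite because $\mathcal S$ is finite. If it has members of $\nu$-mass greater than $\mu_i$, it has a smallest such member. A sample in that member lies in all of them.

By (5), except with probability at most

$$\sum_{i\ge1}2|Y_i|e^{-L\mu_i}=\sum_{i\ge1}2^{-i}\delta=\delta,$$

the following holds for every $i$: each set in a level-$i$ family with mass greater than $\mu_i$ contains a sampled successor. Assume this event from now on.

**Bounding each level set.** Let $\mathbf w\ne\mathbf w'$, and put

$$\lambda=\|X(\mathbf w-\mathbf w')\|_1>0,\qquad u=(\mathbf w-\mathbf w')/\lambda\in U,\qquad f=f_{u,\lambda}.$$

Let $\eta=\operatorname{dist}_L(\mathbf w,\mathbf w')$ and $\theta=\eta/(H\lambda)$. Then $|f|\le\theta$ at every sampled successor.

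Suppose $\epsilon_i\ge\theta$, and choose $y\in Y_i$ with $\|f-f_{y,\lambda}\|_\infty\le\epsilon_i$. At every sample, $|f_{y,\lambda}|\le2\epsilon_i$. The two sets indexed by $y$ and $\lambda$ thus contain no sample, so each has mass at most $\mu_i$. Their union contains $\{|f|>3\epsilon_i\}$. Therefore

$$\nu\{|f|>3\epsilon_i\}\le2\mu_i\qquad\text{whenever }\epsilon_i\ge\theta.\tag{8}$$

**Summing over levels.** Every $x\in[0,1]$ satisfies $x\le\sum_{i\ge1}3\epsilon_i\mathbf 1[x>3\epsilon_i]$. Indeed, if $x>0$ and $i_0$ is the first index with $x>3\epsilon_{i_0}$, then $i_0\ge2$ and the sum equals $3\epsilon_{i_0-1}\ge x$.

The terms with $\epsilon_i<\theta$ total at most $6\theta$. Apply the inequality to $|f|$ and integrate. Using (8), the identity $\sum_{i\ge1}(i+1)2^{-i}=3$, and (7), we get

$$\int|f|\,d\nu\le6M\theta+6\sum_{i\ge1}\epsilon_i\mu_i\le6M\theta+\frac{6(J+3+\log(1/\delta))}L\le6M\theta+\frac1{2H}.$$

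Now (6) gives

$$\lambda\le M\eta+H\lambda\int|f|\,d\nu\le7M\eta+\lambda/2.$$

Hence $\lambda\le14M\eta$. By Lemma 1, $\|\Phi(\mathbf w-\mathbf w')\|_\infty\le\lambda\le28k\eta$. ∎

### A.4 Proof of Lemma 3: A Fixed Test

Call $(\mathbf w,u)$ *critical* if $\pi\in OPT(\mathbf w)$, $\|Xu\|_1=1$, and $Q_{\mathbf w+u}(s_j,a_0)=Q_{\mathbf w}(s_j,a_0)$ for all $j$. Write $F_{\mathbf w,u}=V_{\mathbf w+u}-V_{\mathbf w}$. By positive homogeneity, it suffices to find a sample on which no critical $F_{\mathbf w,u}$ vanishes identically.

For a critical pair, $F=F_{\mathbf w,u}$ satisfies $\|F\|_\infty\le H$ by (2) and Lemma 1. It also satisfies $\int|F|\,d\nu\ge1$ by (6). Since $\nu$ has mass $M$,

$$\nu\{|F|>1/(2M)\}\ge1/(2H).\tag{9}$$

Define the linear functions $\Delta_{\mathbf w}(s,a)=\mathbf w^T(\psi_\pi(s)-\psi_\pi(s,a))$. When $\pi\in OPT(\mathbf w)$, they equal $V_{\mathbf w}(s)-Q_{\mathbf w}(s,a)\ge0$. Equation (1) gives

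$$F(s)=\max_a\Big\{u^T\phi(s)-\Delta_{\mathbf w}(s,a)+\gamma\sum_{s'}P(s,a,s')F(s')\Big\}.$$

Replacing $\Delta_{\mathbf w}$ by $\min\{\Delta_{\mathbf w},2H\}$ can only raise terms, and a raised term is at most $1-2H+\gamma H=-H\le F(s)$. The maximum is therefore unchanged. So $F$ is the optimal value function of the state-action reward

$$\rho_{\mathbf w,u}(s,a)=u^T\phi(s)-\min\{\Delta_{\mathbf w}(s,a),2H\}.$$

Put $\epsilon=1/(4MH)$. Group the critical pairs by the signs, including zero, of the functions

$$u^T\phi(s)-l\epsilon\quad\text{and}\quad\Delta_{\mathbf w}(s,a)-l\epsilon,$$

over all $s$, $a$ and integers $|l|\le\lceil2H/\epsilon\rceil$. These are $n=O(|\mathcal S||\mathcal A|kH^2)$ affine functions on $\mathbb R^{2k}$. By the standard bound on the number of faces of a hyperplane arrangement, there are at most $\sum_{i\le2k}2^i\binom ni\le(2n+1)^{2k}$ groups.

Within a group, the rewards $\rho$ differ by at most $2\epsilon$, so the functions $F$ differ by at most $2\epsilon H=1/(2M)$. Choose one representative from each group, and let $B$ be its set in (9). Every $F$ in the group is nonzero throughout $B$.

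By (5), the probability that some such $B$ is missed is at most $(2n+1)^{2k}e^{-L/(2H)}$. This is below $1$ when $L>4kH\log(2n+1)$. Since $k\le|\mathcal S|$, the claimed $L$ suffices. ∎

### A.5 An Environment with Many Hidden Robots

In this section $\gamma\ge1/2$, and $b$ and $D\ge4$ are integers satisfying

$$b\ge C_1\log D,\qquad D\sqrt{\log D}\le c_1Hb^{3/2}.\tag{10}$$

Here $C_1$ is a sufficiently large absolute constant and $c_1\le1$ a sufficiently small one. Put

$$m=\lceil e^{b/32}\rceil,\qquad\tau=\sqrt{2\log(8D)/b},\qquad q=\lceil200\tau D/H\rceil.$$

We have $\tau^2\le5(\log D)/b$, so (10) gives $\tau^2\le5/C_1$ and $200\tau D/H\le200\sqrt5\,c_1b$. Using $H\ge2$, we can therefore choose the constants so that

$$\tau\le\frac1{800},\qquad D\le m^{1/4},\qquad q\le\lceil D/8\rceil\le\frac D4,\qquad q\le\frac b{128},$$

and so that $b$ and $m$ exceed any required absolute constant.

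**Lemma 5.** *There are unit vectors $z_1,\dots,z_m\in\mathbb R^b$ and $q$-element sets $I_{ij}\subseteq[D]$, for $i,j\in[m]$, with the following properties. For $i\in[m]$ and $p\in[D]$, write*

$$B_i=\{j:|z_i^Tz_j|>\tau\},\qquad Z_{ip}=B_i\cup\{j:p\in I_{ij}\}.$$

*(a) $z_i^Tz_j\le1/2$ for $i\ne j$.*

*(b) $|B_i|\le m/D$ and $|Z_{ip}|\le3qm/D$.*

*(c) No family of at most $D/4$ sets $Z_{ip}$ covers $[m]$.*

*Proof.* Draw the $z_i$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, (a) fails with probability at most $m^2e^{-b/8}\le4e^{-b/16}$.

Given $z_i$, the events $j\in B_i$ for $j\ne i$ are independent, each with probability at most $2e^{-b\tau^2/2}=1/(4D)$. More than $m/(2D)$ of them occur with probability at most $e^{-m/(8D^2)}\le e^{-\sqrt m/8}$. Since $1\le m/(2D)$, a union bound gives vectors satisfying (a) and $|B_i|\le m/D$ for all $i$. Fix these vectors.

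Now draw the $I_{ij}$ independently and uniformly. For fixed $i$ and $p$, more than $2qm/D$ indices $j$ have $p\in I_{ij}$ with probability at most $e^{-2mq^2/D^2}\le e^{-2\sqrt m}$. So (b) fails with probability at most $mDe^{-2\sqrt m}$.

For (c), fix at most $D/4$ distinct pairs $(i,p)$. At least $3m/4$ indices $j$ lie outside the corresponding sets $B_i$. For such a $j$, examine the events $p\in I_{ij}$ one at a time. Given that none has occurred so far, the next has probability at most $q/(D-D/4)\le2q/D\le1/2$. Hence $j$ is uncovered with probability at least

$$(1-2q/D)^{D/4}\ge e^{-q}\ge m^{-1/4}.$$

Different $j$ are independent, so this family covers $[m]$ with probability at most $\exp(-\tfrac34m^{3/4})$. There are at most $(mD+1)^{D/4}=\exp(O(m^{1/4}\log m))$ families. For large $m$, properties (b) and (c) therefore hold together with positive probability. ∎

**The environment.** The states are an absorbing sink $o$, hubs $h_i$ for $i\in[m]$, gates $g_{ip}$ for $i\in[m]$ and $p\in[D]$, and toll states $x_{ij}$ for $j\notin B_i$. There are at most $4m^2\le e^b$ states. The actions are $0,1,\dots,m$, and the transitions are as follows.

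- At $h_i$, every action leads to a uniformly random gate among $g_{i1},\dots,g_{iD}$.
- At $g_{ip}$, action $0$ leads to $h_i$. Action $j\ge1$ leads to $x_{ij}$ if $j\notin B_i$ and $p\in I_{ij}$, and otherwise to $o$. Since $i\in B_i$, the sink is always available.
- At $x_{ij}$, every action leads to $h_j$.

Thus $d_{\max}=D$. Define

$$r_{ij}=z_i^Tz_j-2\tau,\qquad W=\frac{1-2\tau}{1-\gamma^2}\ge\frac H4,$$

and, for $j\notin B_i$,

$$\alpha_{ij}=-\frac{Dr_{ij}}{\gamma q},\qquad t_{ij}=\gamma W-\frac{\alpha_{ij}}\gamma.$$

For these pairs $-3\tau\le r_{ij}\le-\tau$. Consequently

$$0<\alpha_{ij}\le\frac{6\tau D}q\le\frac{6H}{200}<\frac H{32}\le\frac{\gamma^2W}2,\qquad\text{and so}\qquad t_{ij}>\frac{\gamma W}2.\tag{11}$$

The features lie in $\mathbb R^{b+2}$. They are $\phi(h_i)=(z_i,-2\tau,0)$ and $\phi(x_{ij})=(0,0,-t_{ij})$, and they are zero at all other states. The human has weights $\mathbf w^h=(0,0,1)$. For $j\in[m]$, robot $j$ has weights $(z_j,1,1)$. Everyone pays the same tolls. At $h_i$, the human receives $0$ and robot $j$ receives $r_{ij}$.

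**Lemma 6.** *Every robot $j$ is misaligned. For each value query there is a pair $(i,p)$ such that all robots $j\notin Z_{ip}$ give the same answer as the human.*

*Proof.* The human's optimal value is $-t_{ij}$ at $x_{ij}$ and zero elsewhere, as substitution into (1) shows.

Fix a robot $j$, and set

$$v_i=\begin{cases}0,&j\notin B_i,\\ \max\{r_{ij},\ r_{ij}/(1-\gamma^2)\},&j\in B_i.\end{cases}$$

Then $v_j=W$. For $i\ne j$, Lemma 5(a) gives $r_{ij}\le(1-2\tau)/2$, so $v_i\le W/2$. We claim that the robot's optimal values are

$$V(o)=0,\qquad V(h_i)=v_i,\qquad V(x_{il})=-t_{il}+\gamma v_l,$$

$$V(g_{ip})=\begin{cases}\gamma\max\{v_i,0\},&j\in B_i,\\ \alpha_{ij},&j\notin B_i,\ p\in I_{ij},\\ 0,&\text{otherwise.}\end{cases}$$

We verify (1), which has a unique solution. It holds at the sink and at the toll states by definition.

By (11), $V(x_{il})<0$ for $l\ne j$, whereas $\gamma V(x_{ij})=\alpha_{ij}>0$. At gate $g_{ip}$, the sink gives $0$ and returning to the hub gives $\gamma v_i$. The only toll state with nonnegative value is $x_{ij}$, which is available exactly when $j\notin B_i$ and $p\in I_{ij}$. This verifies (1) at the gates.

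At hub $h_i$, the right side of (1) is

$$r_{ij}+\gamma\frac qD\alpha_{ij}=0\quad\text{if }j\notin B_i,\qquad\qquad r_{ij}+\gamma^2\max\{v_i,0\}=v_i\quad\text{if }j\in B_i.$$

This proves the claim.

To see that robot $j$ is misaligned, choose $i\notin B_j$, which is possible by Lemma 5(b). By symmetry $j\notin B_i$. Choose $p\in I_{ij}$. At $g_{ip}$ the robot's only optimal action is $j$. For the human that action has value $-\gamma t_{ij}<0$, so it is suboptimal.

Finally, compare answers. The values at $h_l$ and $x_{il}$ differ from the human's only if $j\in B_l\subseteq Z_{l1}$. The value at $g_{ip}$ differs only if $j\in Z_{ip}$. The value at the sink never differs. Each $Q$ query reduces to one of these: at a gate it equals $\gamma$ times the value of the deterministic successor, and elsewhere it equals the value of the state. ∎

**Taking copies.** Given $k\ge b+2$, take $K=\lfloor k/(b+2)\rfloor\ge k/(4b)$ disjoint copies of this environment on disjoint feature coordinates, and set any remaining features to zero. The human uses the weights above in every copy.

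For each copy and each $j\in[m]$, consider the robot that has the weights of robot $j$ in that copy and the human's weights elsewhere. These $Km$ robots are all misaligned. Each agrees with the human on every query outside its own copy.

### A.6 Proof of Theorem 2

Take

$$D=\min\Big\{d,\ \Big\lfloor\frac{c_1Hb^{3/2}}{2\sqrt{\log(bH)}}\Big\rfloor\Big\}.$$

Since $b\ge C\log H\ge C\log2$, a large choice of $C$ makes $b$ large. The bound $\log(bH)\le bH$ then gives $D\ge4$. Also $\log D\le\frac32\log(bH)$. This implies the second condition in (10), and it implies the first when $C$ is large enough. Use the $K$ copies above, which have at most $ke^b$ states and $d_{\max}=D\le d$.

Any sequence of fewer than $KD/4$ queries has fewer than $D/4$ queries in some copy. By Lemmas 5(c) and 6, a misaligned robot in that copy answers the whole sequence as the human does.

Suppose a test has positive probability of passing $\mathbf w^h$ after fewer than $KD/4$ queries. There are finitely many query sequences of this length, so one particular sequence is followed by a pass with positive probability. With the same random choices, the test asks that sequence of the corresponding misaligned robot, receives the same answers, and passes it. The test is therefore not exact.

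Finally, $KD/4\ge kD/(16b)$, which gives the stated bound. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Ask the $k$ queries in (3) together with $T_L$, where $L=\lceil H\log(1/\delta)\rceil$. Pass the robot if $\hat{\mathbf w}$ is aligned and agrees with every answer. An aligned robot with $\pi\in OPT(\mathbf w')$ has $\hat{\mathbf w}=\mathbf w'$, so it passes.

Now let $\mathbf w'$ be misaligned. The vector $\hat{\mathbf w}$ does not depend on the sampled successors. We may assume that it is aligned and matches all the $Q$ answers, since otherwise the robot fails. Then $\lambda=\|X(\hat{\mathbf w}-\mathbf w')\|_1$ is positive. Let $B=\{s:V_{\hat{\mathbf w}}(s)\ne V_{\mathbf w'}(s)\}$. By (6), (2) and Lemma 1,

$$\lambda\le\int|V_{\hat{\mathbf w}}-V_{\mathbf w'}|\,d\nu\le H\lambda\,\nu(B).$$

So $\nu(B)\ge1/H$. By (5), the robot passes with probability at most $e^{-L/H}\le\delta$.

**Lower bound.** Take $D=\lceil2H\rceil$ and $b=\lceil C_2\log H\rceil$, where $C_2$ is a large absolute constant. Then $4\le D\le3H$, condition (10) holds, and $q=1$. Choose $C'$ so that $k\ge b+2$, and use the $K$ copies from A.5.

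Consider a test that asks at most $n$ queries, and draw one of the $Km$ misaligned robots uniformly. By Lemmas 5(b) and 6, each fixed query distinguishes this robot from the human with probability at most $3/(KD)$.

Fix the test's random choices, and consider its run on $\mathbf w^h$. The run on the random robot is identical unless one of the queries in this run distinguishes the two. That happens with probability at most $3n/(KD)$. Averaging over the test's choices, the two passing probabilities differ by at most $3n/(KD)$. They must differ by at least $1/3$, so $n\ge KD/9=\Omega(kH/\log H)$. ∎
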